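\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Hardness of choosing the weight in the weighted norm minimization problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A prior support $T$ of a sparse signal is commonly exploited by solving
$$
\min\; w\|x_T\|_1+\|x_{T^c}\|_1 \ \text{ subject to } y=Ax,
$$
where the user selects $w\in[0,1]$. Conditions are known under which every weight recovers the signal. This paper determines the worst-case cost of recovery when only some weights do. If these fill an interval of length $V$, trial and error needs $O(1/V)$ linear programs. We prove that, under the randomized strong exponential time hypothesis, no algorithm of any kind can lower the exponent of $1/V$. We also prove that recovery is NP-hard under randomized reductions. Both results hold even if $T$ has no errors and covers $99\%$ of the support, the known uniqueness condition for the weighted 0-norm problem holds at any fixed multiple of its order, and the one for the weighted 1-norm problem holds at $1/70$ of its order. The results extend to several weights. In contrast, after a small Gaussian perturbation of $A$, with high probability polynomially many trials suffice whenever some positive weight succeeds.
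\end{abstract}

\section{Introduction}
Compressed Sensing (CS) seeks an $s$-sparse vector $x\in\R^n$ from the measurements $y=Ax\in\R^m$. When an estimate $T$ of the support is at hand, one lowers the cost of the entries in $T$ by a weight $w\in[0,1]$ \cite{vaswani}\cite{friedlander}. Najiya, Sonkar and Sastry \cite{najiya} have given two uniqueness conditions that cover this whole range of weights. The first, for the weighted 0-norm problem, only asks that a restricted isometry constant be less than 1. The second, for the weighted 1-norm problem, asks for small constants, and if it holds at $w=1$ then every weight recovers $x$.

Between the two conditions lies the regime in which the choice of $w$ matters. There the data determine $x$, but the convex problem may find it for some weights and miss it for others. Existing rules for the choice optimize either a sufficient condition \cite{friedlander}\cite{chenli}\cite{needell} or the number of Gaussian measurements \cite{khajehnejad}\cite{flinth}. They leave the following question open. \emph{If some weight recovers $x$ from the given data, can one find such a weight, or $x$ itself, faster than by trying the weights one after another?}

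This paper shows that, in the worst case, one cannot (Theorem \ref{main}). The task is NP-hard for a single weight, and the exponent in the cost of trial and error is optimal under the strong exponential time hypothesis. The hard instances have an almost perfect prior support. They satisfy the first condition of \cite{najiya} at any fixed multiple of its order, and the second one at a constant fraction of its order. Thus a constant factor in the sparsity separates the case where all weights work from the case where finding one that works is intractable. We also show that, for a fixed number of weights, a small random perturbation of the matrix removes the difficulty (Theorem \ref{smooth}).

Two lines of earlier work are closest to these results. The first concerns programs with one parameter. Their solution paths can be exponentially long \cite{murty}\cite{mairal}, and they can encode NP-hard problems \cite{disser}\cite{sugishita}. The idea of letting one scalar run through all Boolean vectors comes from there. Those results do not concern the recovery of a signal under uniqueness or isometry conditions. The second line concerns sparse solutions. Finding the sparsest one is NP-hard without a uniqueness condition \cite{natarajan}, and decoding a linear code is hard at every fixed fraction of the minimum distance above one half \cite{dms}. Our instances have to lie far inside the uniqueness radius. To build them, we use the principle that tensors of higher rank have larger support, which appears in \cite{austrin}\cite{bglr}. To our knowledge, no hardness result was available under the promise that weighted 1-norm minimization succeeds for some weight.

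There are seven sections. Sections II and III collect the background and state the problem. Section IV constructs instances that meet the 0-norm condition, and Section V treats the 1-norm problem and proves the main theorem. Section VI deals with perturbed matrices, and Section VII concludes.

\section{Compressed sensing}
We write $[n]=\{1,\dots,n\}$, and $\|x\|_0$ for the number of nonzero entries of $x$. The columns of $A$ are $a_1,\dots,a_n$, and $A_S$ is the submatrix with columns in $S$. The standard recovery problems are
$$
(P_p)\quad \min\|x\|_p \ \text{ subject to } y=Ax,\qquad p=0,1.
$$
The restricted isometry constant $\delta_q$ is the least $\delta\ge0$ with
$$
(1-\delta)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_2^2
$$
whenever $\|x\|_0\le q$. The restricted orthogonality constant $\theta_{q,q'}$ is the largest value of $|\langle Ax,Ax'\rangle|$ over disjointly supported unit vectors with $\|x\|_0\le q$ and $\|x'\|_0\le q'$. One has $\theta_{q,q'}\le\delta_{q+q'}$ \cite{candes}.

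\begin{theorem}[Cand\`es and Tao \cite{candes}]\label{ct}
Let $y=Ax$ with $\|x\|_0\le s$. If $\delta_{2s}<1$, then $x$ is the only $s$-sparse solution. If $\delta_s+\theta_{s,s}+\theta_{s,2s}<1$, then $x$ is the only minimizer of $P_1$. \qed
\end{theorem}

The next result is stated in \cite{zyc} for unit weights. The general case follows by rescaling the columns.

\begin{lemma}[Zhang, Yin and Cheng \cite{zyc}]\label{cert}
Let $A$ have full row rank, let $x$ have support $N$, and let $\omega_1,\dots,\omega_n>0$. Then $x$ is the only minimizer of $\sum_i\omega_i|x'_i|$ subject to $Ax'=Ax$ if and only if $A_N$ is injective and some $\gamma\in\R^m$ satisfies $\langle a_i,\gamma\rangle=\omega_i\sgn(x_i)$ for $i\in N$ and $|\langle a_i,\gamma\rangle|<\omega_i$ for $i\notin N$. \qed
\end{lemma}

We also need two tools from the theory of algorithms.

\begin{lemma}[Mulmuley, Vazirani and Vazirani \cite{mvv}]\label{isol}
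Let $\mathcal B\subseteq\{0,1\}^r$ be nonempty and let $\omega$ be uniform in $[2r]^r$. With probability at least $1/2$, exactly one $b\in\mathcal B$ minimizes $\langle\omega,b\rangle$. \qed
\end{lemma}

\begin{lemma}[Alon, Babai and Itai \cite{abi}]\label{four}
In time polynomial in $n_0$ one can list a family $\mathcal G$ of vectors in $\{\pm1\}^{n_0}$ such that any four coordinates of a uniform $g\in\mathcal G$ are independent unbiased signs. \qed
\end{lemma}

Expanding the powers gives, for all $z\in\R^{n_0}$,
\begin{equation}\label{moments}
\mathbb Eg=0,\quad \mathbb E\langle g,z\rangle^2=\|z\|_2^2,\quad \mathbb E\langle g,z\rangle^4\le3\|z\|_2^4 .
\end{equation}
In particular $\mathcal G$ spans $\R^{n_0}$, so $|\mathcal G|\ge n_0$.

Running times refer to rational inputs written in binary. The randomized strong exponential time hypothesis (SETH, see \cite{ip}) states that there is no $\epsilon>0$ such that, for every fixed clause width, a randomized algorithm decides the satisfiability of CNF formulas in $r$ variables in time $2^{(1-\epsilon)r}\,\mathrm{poly}(r)$.

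\section{Compressed sensing with a prior support}
Let $N$ be the support of $x$ and $T$ the prior support. Put $s=|N|$, $k=|T|$ and $u=|N\setminus T|$. For $p=0,1$ the weighted problems are
$$
(P_{p,w})\quad \min\|x\|_{p,w}\ \text{ subject to } y=Ax,
$$
where $\|x\|_{p,w}=w\|x_T\|_p+\|x_{T^c}\|_p$. The choice $w=0$ is the method of \cite{vaswani}, and $w=1$ gives $P_p$.

\begin{theorem}[Najiya, Sonkar and Sastry \cite{najiya}]\label{nss0}
If $\delta_{k+2u+\lceil w|T\cap N|\rceil}<1$, then $x$ is the only minimizer of $P_{0,w}$. \qed
\end{theorem}

\begin{theorem}[Najiya, Sonkar and Sastry \cite{najiya}]\label{nss1}
Let $q=k+u$. If
$$
\sqrt{(kw^2+u)/q}\;\theta_{q,q}+\delta_q+\theta_{q,2q}<1,
$$
then $x$ is the only minimizer of $P_{1,w}$. \qed
\end{theorem}

As in \cite{khajehnejad}\cite{needell}, we allow $T$ to be split into disjoint sets $T_1,\dots,T_L$ with separate weights. Then $w\in[0,1]^L$ and
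$$
\|x\|_{1,w}=\sum_{l=1}^Lw_l\|x_{T_l}\|_1+\|x_{T^c}\|_1 .
$$
The case of main interest is $L=1$. The set of successful weights is
$$
W=\{w\in[0,1]^L: x \text{ is the only minimizer of } P_{1,w}\}.
$$
It is convex, since $\|x'\|_{1,w}-\|x\|_{1,w}$ is affine in $w$ for each $x'$. Its volume governs the cost of trial and error.

\begin{lemma}\label{trial}
Let $s$ be known, $\delta_{2s}<1$ and $V=\vol(W)>0$. Then $x$ can be found by solving $P_{1,w}$ for at most $1/V$ weights on average. If $L=1$, a deterministic search needs at most $2/V+1$ weights.
\end{lemma}
\noindent\textit{Proof}: Draw $w$ uniformly, and stop when the computed minimizer is $s$-sparse. By Theorem \ref{ct} it then equals $x$. Each trial succeeds with probability at least $V$. For $L=1$, try the new multiples of $2^{-j}$ for $j=0,1,\dots$. The interval $W$ contains one as soon as $2^{-j}<V$. \qed

Fix an integer $K\ge2$ and a number $\eta>0$. We call a rational instance $(A,y,T_1,\dots,T_L,s)$ \emph{admissible} if $y=Ax$ for some $x$ with $\|x\|_0=s$, and
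\begin{enumerate}
\item[(A1)] $T\subseteq N$ and $u\le\eta k$;
\item[(A2)] $\delta_{Ks}<1$;
\item[(A3)] $\delta_q\le2\sqrt{q/s}$ for every $q\ge1$;
\item[(A4)] $\vol(W)>0$.
\end{enumerate}
By (A2), the vector $x$ is determined by the instance. The problem studied below is to compute it.

\section{Hard instances of the weighted 0-norm problem}
We start from Boolean equations that include the checks of a real code. Let $\rho\in(0,1)$ and $d_0\ge2$. A \emph{system} in $r$ variables consists of an integer matrix $H$ with $r$ columns, an integer vector $c$, and a list of integer polynomials $f$ of degree at most $d_0$. A \emph{solution} is a vector $b\in\{0,1\}^r$ with $Hb=c$ at which all the polynomials vanish. The system is \emph{$\rho$-good} if it has exactly one solution $b^*$ and every nonzero real vector in $\ker H$ has more than $\rho r$ nonzero entries.

\begin{lemma}\label{systems}
\begin{enumerate}
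\item For every $\epsilon>0$ there is $\rho>0$ with the following property. From a satisfiable CNF formula of width $d_0$ in $r$ variables, with $r$ large, one can randomly generate at most $2^{\epsilon r}(2r^2+1)$ systems in $r$ variables, in polynomial time each, such that with probability at least $2/5$ one of them is $\rho$-good.
\item There is $\rho>0$ with the following property. From a satisfiable 3-CNF formula in $r_0$ variables, with $r_0$ large, and an integer $r\in[r_0^2,2r_0^2]$, one can randomly generate in polynomial time a list of systems in $r$ variables with $d_0=3$, such that with probability at least $1/40$ one of them is $\rho$-good.
\end{enumerate}
In both cases a solution of any listed system yields a satisfying assignment in polynomial time.
\end{lemma}
\noindent\textit{Proof}: We take a random low-density matrix, as in \cite{gallager}. For a small $\chi>0$, let $H$ have $m_0=\lceil\chi r\rceil$ rows. Each column is the sum of four standard basis vectors, all drawn independently and uniformly. If a null vector has support $S$ of size $j\ge1$, then every row that meets $S$ receives at least two of the $4j$ draws made for $S$. Hence $S$ meets at most $2j$ rows. Put $\rho=\chi^2/1000$. For $j\le\rho r$, such a set exists with probability at most
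$$
\binom rj\binom{m_0}{2j}\Big(\frac{2j}{m_0}\Big)^{4j}\le\Big(\frac{4e^3rj}{m_0^2}\Big)^j\le0.081^j .
$$
So $\ker H$ has the required property with probability at least $0.9$. For Boolean $b$, the vector $Hb$ has nonnegative integer entries with sum at most $4r$. The number of such vectors is $\binom{4r+m_0}{m_0}\le(5e/\chi)^{\chi r+1}$. This is at most $2^{\epsilon r}$ if $\chi$ is small and $r$ is large.

1) Write each clause as a polynomial equation of degree at most $d_0$. Draw $\omega$ as in Lemma \ref{isol}. For each possible value $c$ of $Hb$ and each $j\in\{0,\dots,2r^2\}$, add the equations $Hb=c$ and $\langle\omega,b\rangle=j$. One of these systems is $\rho$-good with probability at least $0.9/2$.

2) Here we cannot afford to list the values of $c$. Following an idea of \cite{ajtai}, we map one large fibre of $H$ onto the assignments at random. Take $H$ with $\epsilon=1/4$. Draw $b^0\in\{0,1\}^r$ and $Z\in[16r_0]^{r_0\times r}$ uniformly. Impose $Hb=Hb^0$, and require that $Z(b-b^0)$ be Boolean and satisfy the formula. These equations have degree at most 3. We claim that, for every $H$, they have a solution with probability at least $1/16$.

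The map $b\mapsto(Hb,Zb)$ takes at most $2^{r/4}(16r_0r+1)^{r_0}\le2^{r/2}$ values on $\{0,1\}^r$. Hence, with probability at least $1/2$, the fibre of $b^0$ has at least $2^{r/2-1}$ elements. At least $r/2-1\ge r/4$ coordinates are then nonconstant on it. Draw $i\in[r]$ uniformly and independently. With probability at least $1/8$, the fibre contains some $b$ with $b_i-b_i^0=1-2b_i^0$.

Fix a satisfying assignment $a^*$. Let $Z'$ be obtained from $Z$ by adding $(1-2b_i^0)a^*$ to column $i$. For $b$ as above, $Z'(b-b^0)=a^*$. So the equations formed with $Z'$ are solvable with probability at least $1/8$. Given $b^0$ and $i$, the matrix $Z'$ arises by shifting at most $r_0$ entries of $Z$ by $\pm1$. The two laws are therefore within $r_0/(16r_0)$ in total variation, which proves the claim.

Finally, add the equation $\langle\omega,b\rangle=j$ as in part 1. The probability of success is at least $0.9/32>1/40$. \qed

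For the rest of this section, fix a $\rho$-good system. We use homogeneous variables $v=(v_0,\dots,v_r)$ and put $v^*=(1,b^*)$ and
$$
E=\{v\in\R^{r+1}:H(v_1,\dots,v_r)^\top=v_0c\}.
$$
For an integer $\lambda\ge1$ let $Q=10\lambda$ and $p=1/(2\lambda Q+1)$, so that $Q^{-2}\le p/4$. Choose $\lambda$, depending only on $\rho$, so that $2(1-\rho)^\lambda\le p/4$. Let $\mathcal L$ be the list of the linear forms
$$
\ell(v)=\sum_{j=1}^{2\lambda}g_jv_{i_j}-g_0v_0,
$$
one for each choice of $i_j\in[r]$, $g_j\in[Q]$ $(j\ge1)$ and $g_0\in\{0,\dots,2\lambda Q\}$.

\begin{lemma}\label{forms}
A uniform $\ell\in\mathcal L$ vanishes
\begin{enumerate}
\item at $v^*$ with probability exactly $p$;
\item at a given nonzero $v\in E$ with probability at most $1/2$;
\item on a given two-dimensional subspace $F\subseteq E$ with probability at most $p/2$.
\end{enumerate}
\end{lemma}
\noindent\textit{Proof}: If $v_0\neq0$, at most one value of $g_0$ gives $\ell(v)=0$. For $v=v^*$, exactly one does. If $v_0=0$, then $v$ has more than $\rho r$ nonzero entries. Once some $v_{i_j}$ is nonzero, at most one value of $g_j$ gives $\ell(v)=0$. The probability is thus at most $(1-\rho)^{2\lambda}+1/Q\le1/2$. This proves 1) and 2).

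For 3), suppose first that $F$ has a basis $h,h'$ with $h_0=0$ and $h_0'=1$. The event $\ell(h)=0$ has probability at most $1/2$ and does not involve $g_0$. Given this event, $\ell(h')=0$ has probability at most $p$.

Otherwise $v_0=0$ on $F$. Except with probability $(1-\rho)^\lambda$, some coordinate $v_{i_j}$ with $j\le\lambda$ is not identically zero on $F$. The first such coordinate vanishes on a line in $F$. Except with probability $(1-\rho)^\lambda$, some $v_{i_{j'}}$ with $j'>\lambda$ is nonzero on that line. These two coordinates are then linearly independent on $F$, so at most one pair $(g_j,g_{j'})$ makes $\ell$ vanish on $F$. The total probability is at most $2(1-\rho)^\lambda+Q^{-2}\le p/2$. \qed

We now linearize the system, in the manner of \cite{sherali}. Let $\mathcal F$ consist of the forms $v_i(v_i-v_0)$ for $i\in[r]$, the linear forms that define $E$, and the homogenizations of the polynomials $f$. The common real zeros of $\mathcal F$ are the multiples of $v^*$.

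Let $V_d$ be the space of linear functionals $\Lambda$ on the forms of degree $d$ that vanish on all multiples of degree $d$ of the members of $\mathcal F$. It contains the evaluation $\Lambda_d^*$ at $v^*$. We call $\Lambda\in V_d$ \emph{spurious} if it is not a scalar multiple of $\Lambda_d^*$. For a linear form $\ell$, define $\ell\Lambda\in V_{d-1}$ by $(\ell\Lambda)(P)=\Lambda(\ell P)$.

\begin{lemma}\label{spur}
Let $d>d_0$ and let $\Lambda\in V_d$ be spurious. For a uniform $\ell\in\mathcal L$, the functional $\ell\Lambda$ is spurious with probability at least $1-p/2$.
\end{lemma}
\noindent\textit{Proof}: In the space of all linear forms, consider the subspaces
$$
\mathcal K=\{\ell:\ell\Lambda\in\R\Lambda^*_{d-1}\},\qquad \mathcal K_0=\{\ell:\ell\Lambda=0\}.
$$
Both contain the forms that define $E$, so their common zeros lie in $E$. By part 3 of Lemma \ref{forms}, it suffices to show that $\mathcal K$ has codimension at least 2.

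Suppose not. Then $\mathcal K_0$ has codimension at most 2, so its common zeros lie in a two-dimensional subspace $F\subseteq\R^{r+1}$. A form of degree $d$ that vanishes on $F$ is a sum of multiples of members of $\mathcal K_0$, and $\Lambda$ vanishes on it. Hence $\Lambda(P)$ depends only on the restriction of $P$ to $F$.

If $v_0=0$ on $F$, choose coordinates $v_i,v_j$ that are independent on $F$. Their squares agree on $F$ with members of $\mathcal F$. Since $d\ge3$, every monomial of degree $d$ in $v_i,v_j$ is divisible by one of these squares. So $\Lambda=0$, a contradiction.

Otherwise choose $i$ such that $\phi=v_i$ and $\psi=v_i-v_0$ are independent on $F$, and let $h,h'$ be the dual basis of $F$. Since $\phi\psi\in\mathcal F$, we have
$$
\Lambda(P)=\alpha P(h)+\alpha'P(h'),
$$
where $\alpha=\Lambda(\phi^d)$ and $\alpha'=\Lambda(\psi^d)$. Every $f\in\mathcal F$ has degree less than $d$, so
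$$
0=\Lambda(f\phi^{\,d-\deg f})=\alpha f(h).
$$
Thus $\alpha=0$ or $h\in\R v^*$. The same holds for $\alpha'$ and $h'$. It follows that $\Lambda\in\R\Lambda_d^*$, again a contradiction. \qed

\begin{theorem}\label{gap}
Let $K'\ge1$, and let $D$ be large enough in terms of $\rho$, $d_0$ and $K'$. Let $\mathcal P$ be the list of the $|\mathcal L|^D$ ordered products of $D$ members of $\mathcal L$, and put $u_0=((1-p)|\mathcal L|)^D$. Then the vector $(\Lambda(P))_{P\in\mathcal P}$ has exactly $u_0$ nonzero entries if $\Lambda=\Lambda^*_D$, and more than $K'u_0$ if $\Lambda\in V_D$ is spurious.
\end{theorem}
\noindent\textit{Proof}: The first claim follows from part 1 of Lemma \ref{forms}. For the second, multiply a spurious $\Lambda$ successively by independent uniform $\ell_1,\dots,\ell_D\in\mathcal L$. By Lemma \ref{spur}, it is still spurious after $D-d_0$ steps with probability at least $(1-p/2)^{D}$.

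Next let $\Lambda'\in V_d$ be nonzero, with $d\ge1$. The linear forms $\ell$ with $\ell\Lambda'=0$ make up a proper subspace that contains the forms defining $E$. They therefore all vanish at some nonzero point of $E$. By part 2 of Lemma \ref{forms}, each of the last $d_0$ steps keeps the functional nonzero with probability at least $1/2$. Hence
$$
\Pr[\Lambda(\ell_1\cdots\ell_D)\ne0]\ge2^{-d_0}(1-p/2)^D,
$$
and this exceeds $K'(1-p)^D$ for all large $D$. \qed

\begin{remark}
The vectors $(\Lambda(P))_P$ with $\Lambda\in V_D$ and $\Lambda(v_0^D)=1$ form an affine space that can be computed without knowing $b^*$. It contains a $u_0$-sparse point, and all its nonzero directions have more than $K'u_0$ nonzero entries. This is the kind of uniqueness that Theorem \ref{nss0} requires.
\end{remark}

\section{Choice of weight in the weighted 1-norm problem}
We next add coordinates that make the sparse point the minimizer of a weighted 1-norm. Keep the $\rho$-good system, and assume that $r=LJ\beta$ for positive integers $L,J,\beta$, with $2\beta\le D\le r$.

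Setting $v_0=1$, we regard $\Lambda\in V_D$ as acting on polynomials of degree at most $D$ in $b$, and we write $\Lambda^*=\Lambda^*_D$. Since $\Lambda$ vanishes on the multiples of $b_i^2-b_i$, the value $\Lambda(P)$ depends only on the function that $P$ defines on $\{0,1\}^r$. Let $\|\Lambda\|$ be the largest absolute value of $\Lambda$ on a monomial. This is a norm on $V_D$.

For $I\subseteq[r]$ with $|I|=D$ and $a\in\{0,1\}^I$, let $\pi_{I,a}$ be the indicator function of $b_I=a$. Put
$$
\nu(\Lambda)=\sum_{I,a}\max\{0,-\Lambda(\pi_{I,a})\}.
$$
As $\sum_a\pi_{I,a}=1$, every $\Lambda$ with $\Lambda(1)=1$ satisfies
\begin{equation}\label{mass}
\sum_{I,a}|\Lambda(\pi_{I,a})|=\binom rD+2\nu(\Lambda).
\end{equation}
If a function $\psi$ depends on at most $D$ bits and $0\le\psi\le C$, then expanding it in the $\pi_{I,a}$ for one set $I$ gives
\begin{equation}\label{local}
\Lambda(\psi)\ge-C\nu(\Lambda).
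\end{equation}

Split the $r$ bits into blocks of length $\beta$, indexed by $l\in[L]$ and $0\le j<J$. Let $\tau_{l,j}(b)$ be the integer whose binary digits form block $(l,j)$. With $B=2^{\beta+2}$ and $M=r^2B^{2J}$, define
$$
t_l(b)=1+\sum_{j=0}^{J-1}B^j\tau_{l,j}(b).
$$
On $\{0,1\}^r$ we have $1\le t_l\le1+B^J/4$. The following lemma shows that a parabola in the $t_l$ singles out $\Lambda^*$ among all the functionals, and not only among the Boolean points.

\begin{lemma}\label{parab}
Let $|\alpha_l|\le1/8$ for $l\in[L]$, and put
$$
\Psi=\sum_{l=1}^L\big[(t_l-t_l(b^*)-\alpha_l)^2-\alpha_l^2\big].
$$
Every $\Lambda\in V_D$ with $\Lambda(1)=1$ satisfies
$$
\Lambda(\Psi)+2M\nu(\Lambda)\ge\frac{\|\Lambda-\Lambda^*\|}{4\beta}.
$$
\end{lemma}
\noindent\textit{Proof}: Write $\nu=\nu(\Lambda)$. Let $\dist(b)$ be the Hamming distance from $b$ to $b^*$, and let $\dist_I(b)$ be the distance counted on $I$ only.

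Fix $l$. Let $I_j$ be block $(l,j)$, and put $\xi_j=\tau_{l,j}-\tau_{l,j}(b^*)$ and $B_0=2^\beta-1$. The function $\xi_j$ takes integer values, $|\xi_j|\le B_0$, and $\dist_{I_j}\le\beta|\xi_j|$. The $l$-th term of $\Psi$ equals
$$
\sum_{i<j}\psi_{ij}+\sum_j\psi_j+\frac1{4\beta}\sum_j\dist_{I_j},
$$
where
\begin{align*}
\psi_{ij}&=2B^{i+j}(\xi_i\xi_j+B_0|\xi_j|),\\
\psi_j&=B^{2j}\xi_j^2-2\alpha_lB^j\xi_j\\
&\quad-2B_0|\xi_j|\sum_{i<j}B^{i+j}-\frac{\dist_{I_j}}{4\beta}.
\end{align*}
Clearly $\psi_{ij}\ge0$. Since $\xi_j^2\ge|\xi_j|$ and $4B_0\le B-1$,
$$
\psi_j\ge B^{2j}|\xi_j|\Big(1-\frac14-\frac12-\frac14\Big)=0.
$$
Each of these functions depends on at most $2\beta\le D$ bits and is at most $B^{2J}$. Over all $l$ there are at most $r^2$ of them. By (\ref{local}),
\begin{equation}\label{psi}
\Lambda(\Psi)\ge\frac{\Lambda(\dist)}{4\beta}-M\nu .
\end{equation}

Now let $P=\prod_{i\in I}b_i$ with $|I|\le D$. Both functions $\dist_I\pm(P-P(b^*))$ depend only on $b_I$ and take values in $[0,D+1]$. Also $\Lambda(\dist_{\{i\}})\ge-\nu$ for each $i$. Hence
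\begin{align*}
|\Lambda(P)-P(b^*)|&\le\Lambda(\dist_I)+(D+1)\nu\\
&\le\Lambda(\dist)+3r\nu .
\end{align*}
So $\Lambda(\dist)\ge\|\Lambda-\Lambda^*\|-3r\nu$. Insert this in (\ref{psi}) and use $3r\le M$. \qed

\begin{theorem}\label{reduction}
Fix $K,\eta,\rho,d_0$ and $\beta$. There is a deterministic polynomial-time algorithm that turns a $\rho$-good system in $r=LJ\beta$ variables, with $r$ large, into an admissible instance with $L$ weights such that
\begin{enumerate}
\item $b^*$ can be read from the support of $x$;
\item $W$ contains a cube of side $B^{-J}/4$, and in particular $\vol(W)\ge2^{-(1+4/\beta)r}$.
\end{enumerate}
\end{theorem}
\noindent\textit{Proof}: Let $\kappa=\max\{20,\lceil2/\eta\rceil\}$. Take $D\ge2\beta$, $\mathcal P$ and $u_0$ from Theorem \ref{gap}, with $K'=K(\kappa+2)$. Let $C_0\ge1$ be the sum of the absolute values of all coefficients of all $P\in\mathcal P$, and put $\epsilon_0=1/(8\beta C_0)$.

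\emph{Construction.} For $\Lambda\in V_D$, let $z(\Lambda)\in\R^{n_0}$ list the values of $\Lambda$ on the following polynomials:
\begin{enumerate}
\item[(a)] $2B^{2J}-2B^Jt_l$, for $l\in[L]$;
\item[(b)] $\sum_lt_l^2$, and $M\pi_{I,a}$ for all $I,a$;
\item[(c)] the members of $\mathcal P$.
\end{enumerate}
Let $M_1$ be one plus the sum of the absolute values of all their coefficients, so that $M_1>\|z(\Lambda^*)\|_1$. Take $\mathcal G$ from Lemma \ref{four} and put $R=L|\mathcal G|\ge n_0$. Define a linear map $X:V_D\to\R^n$ by listing its coordinates.
\begin{itemize}
\item The set $T_l$ carries the $l$-th entry of type (a), together with $\kappa u_0$ copies of the list
$$
\big(M_1\Lambda(1)+\langle g,z(\Lambda)\rangle\big)_{g\in\mathcal G}.
$$
We call the latter entries the padding. Their total number is $k_0=\kappa Ru_0$.
\item The set $T^c$ carries the entries of type (b), together with $R$ copies of $(\epsilon_0/R)\Lambda(P)$ for each $P\in\mathcal P$.
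\end{itemize}
The values $\Lambda(\pi_{I,a})$ determine $\Lambda$, so $X$ is injective. Let
$$
\mathcal N=\{X(\Lambda):\Lambda\in V_D,\ \Lambda(1)=0\}.
$$
Let the rows of $A$ be a rational orthogonal basis of $\mathcal N^\perp$, scaled to have squared lengths in $[1-1/k_0,1]$. Find any rational $\Lambda^0\in V_D$ with $\Lambda^0(1)=1$, and set $y=AX(\Lambda^0)$. Since $\lambda$ and $D$ are constants, all this is rational linear algebra of polynomial size. It does not use $b^*$.

The solutions of $Ax'=y$ are the vectors $X(\Lambda)$ with $\Lambda(1)=1$. Put $x=X(\Lambda^*)$. Its entries $M\pi_{I,a}(b^*)$ give claim 1.

\emph{Condition} (A1). All entries of $x$ on $T$ are positive, and
$$
k=L+k_0,\qquad u=1+\binom rD+Ru_0 .
$$
So $s=k+u$ is known to the algorithm. Since $L+1+\binom rD\le n_0\le R$, we obtain $u\le2Ru_0\le\eta k$ and
\begin{equation}\label{size}
s\le(\kappa+2)Ru_0\le1.1\,k_0 .
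\end{equation}

\emph{Condition} (A2). A nonzero $\Lambda$ with $\Lambda(1)=0$ is spurious. By Theorem \ref{gap}, every nonzero vector of $\mathcal N=\ker A$ has more than $K'Ru_0\ge Ks$ nonzero entries. As $\|Ax'\|_2\le\|x'\|_2$ for all $x'$, it follows that $\delta_{Ks}<1$.

\emph{Condition} (A3). Let $h=X(\Lambda)\in\mathcal N$ and $z=z(\Lambda)$. By (\ref{moments}), the padding entries of $h$ have squares summing to $k_0\|z\|_2^2$ and fourth powers summing to at most $3k_0\|z\|_2^4$. The squares of the other entries sum to at most $\|z\|_2^2$. For $|S|\le q$, the Cauchy--Schwarz inequality gives
$$
\|h_S\|_2^2\le(\sqrt{3qk_0}+1)\|z\|_2^2\le\Big(\sqrt{\frac{3q}{k_0}}+\frac1{k_0}\Big)\|h\|_2^2 .
$$
The last bracket therefore bounds the squared length of the projection of any $q$-sparse unit vector onto $\mathcal N$. Allowing for the lengths of the rows of $A$ and using (\ref{size}), we get
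$$
\delta_q\le\sqrt{\frac{3q}{k_0}}+\frac2{k_0}\le1.82\sqrt{\frac qs}+\frac{2.2}s\le2\sqrt{\frac qs},
$$
since $s\ge150$ for large $r$.

\emph{Condition} (A4). Let $w$ be such that $\alpha_l=B^Jw_l-t_l(b^*)$ lies in $[-1/8,1/8]$ for all $l$. These $w$ form a cube of side $B^{-J}/4$ inside $(0,1)^L$. Let $\Lambda(1)=1$. Bound the absolute value of each entry on $T$, and of the entry $\Lambda(\sum_lt_l^2)$, from below by the entry itself. By (\ref{moments}), the padding in each $T_l$ has a constant sum. Together with (\ref{mass}), this gives
\begin{align*}
\|X(\Lambda)\|_{1,w}\ge{}& C(w)+\Lambda\Big(\sum_l(t_l^2-2B^Jw_lt_l)\Big)\\
&+2M\nu(\Lambda)+\epsilon_0\sum_{P\in\mathcal P}|\Lambda(P)|,
\end{align*}
where $C(w)$ does not depend on $\Lambda$. Equality holds at $\Lambda^*$, and $\nu(\Lambda^*)=0$. The polynomial $\sum_l(t_l^2-2B^Jw_lt_l)$, less its value at $b^*$, equals $\Psi$. By Lemma \ref{parab},
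\begin{align*}
&\|X(\Lambda)\|_{1,w}-\|x\|_{1,w}\\
&\qquad\ge\Lambda(\Psi)+2M\nu(\Lambda)-\epsilon_0C_0\|\Lambda-\Lambda^*\|\\
&\qquad\ge\frac{\|\Lambda-\Lambda^*\|}{8\beta}.
\end{align*}
This is positive unless $\Lambda=\Lambda^*$, so $w\in W$. The volume of the cube is $2^{-L((\beta+2)J+2)}\ge2^{-(1+4/\beta)r}$. \qed

We can now prove the main result. An algorithm is said to \emph{solve} a class of admissible instances if, on each of them, it outputs $x$ with probability at least $1/2$.

\begin{theorem}\label{main}
Fix $K\ge2$, $\eta>0$ and $L\ge1$.
\begin{enumerate}
\item Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm solves the admissible instances with $L$ weights.
\item Unless randomized SETH fails, there is no $\epsilon\in(0,1)$ for which a randomized algorithm solves these instances in time
$$
\vol(W)^{-(1-\epsilon)}\cdot\mathrm{poly}(\text{input length}).
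$$
\item If the number of weights is part of the input, then 1) remains true for the admissible instances in which $W$ contains a cube of side $1/32$.
\end{enumerate}
\end{theorem}
\noindent\textit{Proof}: In each case we generate systems by Lemma \ref{systems}, apply Theorem \ref{reduction} to each, and run the supposed algorithm. A run is abandoned if the construction fails or if it exceeds the time bound that is valid for a $\rho$-good system. We accept the formula only after verifying a satisfying assignment. Thus an unsatisfiable formula is never accepted. A satisfiable one is accepted with probability bounded below by a positive constant, which repetition amplifies.

For 1), use part 2 of Lemma \ref{systems} with $r$ a multiple of $L$, and take $\beta=1$ and $J=r/L$. This puts 3-SAT in RP. For 3), take $L=r$ and $J=\beta=1$ instead, so that $B^{-J}/4=1/32$.

For 2), take $\beta\ge8/\epsilon$. Given a formula of any fixed width, add unused variables so that their number $r$ is a multiple of $L\beta$. Use part 1 of Lemma \ref{systems} with $\epsilon/4$ in place of $\epsilon$. For a $\rho$-good system,
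$$
\vol(W)^{-(1-\epsilon)}\le2^{(1+\epsilon/2)(1-\epsilon)r}\le2^{(1-\epsilon/2)r}.
$$
The total time is therefore $2^{(1-\epsilon/4)r}\,\mathrm{poly}(r)$. Only the polynomial factor depends on the width, which contradicts randomized SETH. \qed

\begin{remark}
A weight in $W$ of polynomial bit length gives $x$ through one linear program. Hence Theorem \ref{main} applies to every rule for selecting the weight. It also applies to decoders that do not use $P_{1,w}$ at all. By Lemma \ref{trial} and part 2, the optimal exponent of $1/\vol(W)$ is exactly 1 under SETH. Instances with $m=n$ are solved by inversion, so the theorem holds as well with the restriction $m<n$.
\end{remark}

\begin{remark}
Let $L=1$. By (A1), $k+2u+\lceil w|T\cap N|\rceil\le2s$. So (A2) implies the condition of Theorem \ref{nss0} for every $w\in[0,1]$, and $x$ is the only minimizer of all the problems $P_{0,w}$. By (A3), for $q\le s/70$,
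$$
\delta_q+\theta_{q,q}+\theta_{q,2q}\le2(1+\sqrt2+\sqrt3)\sqrt{q/s}<1 .
$$
By Theorem \ref{nss1}, the same matrix thus recovers, with every weight, each signal whose support and prior support together have at most $s/70$ elements.
\end{remark}

\begin{remark}
The guarantees in \cite{friedlander} and Theorem \ref{nss1} are best at $w=0$ when $T\subseteq N$. The set $T$ in our instances has no errors. Nevertheless, unless $\mathrm{NP}=\mathrm{RP}$, there are admissible instances on which $w=0$, $w=1$ and every point of a grid of polynomial size all fail, although a whole interval of weights succeeds.
\end{remark}

\section{Choice of weight for perturbed matrices}
For fixed $L$, Lemma \ref{trial} shows that a hard instance must have a very small set $W$. We show that such sets are unlikely in the smoothed model of \cite{spielman}, whatever the original matrix is.

\begin{theorem}\label{smooth}
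Fix $x$ and $T_1,\dots,T_L$ with $k+u\le m\le n$. Let $A=A_0+\sigma G$ and $y=Ax$, where the columns of $A_0$ have length at most 1, $0<\sigma\le1$, and $G$ has independent standard normal entries. For $\zeta\in(0,1)$, with probability at least $1-\zeta$, either $W\cap(0,1]^L$ is empty or
$$
\vol(W)\ge\Big(\frac{\sigma^2\zeta^3}{54\,n^4}\Big)^L .
$$
\end{theorem}
\noindent\textit{Proof}: Put $S=T\cup N$. Almost surely $A$ has full row rank and $A_S$ is injective. For $0\le\mu\le1/2$, let $\mathcal E_\mu$ be the set of matrices for which some $w\in(0,1]^L$ has a vector $\gamma$ as in Lemma \ref{cert} with $|\langle a_i,\gamma\rangle|<1-\mu$ for all $i\notin S$. Then $\mathcal E_\mu\subseteq\mathcal E_0$, and $A\in\mathcal E_0$ exactly when $W$ meets $(0,1]^L$.

Let $A'$ be obtained from $A$ by multiplying the columns outside $S$ by $1-\mu$. Then $A\in\mathcal E_0$ if and only if $A'\in\mathcal E_\mu$. The relative entropy of the law of $A'$ with respect to that of $A$ is at most
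$$
\frac{n\mu^2}{2\sigma^2}+\frac{nm}2\big[(1-\mu)^2-1-2\ln(1-\mu)\big]\le\frac{2n^2\mu^2}{\sigma^2},
$$
because the bracket is at most $3\mu^2$. Take $\mu=\sigma\zeta/(6n)$. By Pinsker's inequality,
$$
\Pr[A\in\mathcal E_0\setminus\mathcal E_\mu]=\Pr[A'\in\mathcal E_\mu]-\Pr[A\in\mathcal E_\mu]\le\zeta/3 .
$$

The distance from a column of $A_S$ to the span of the others is at least the absolute value of a normal variable with variance $\sigma^2$. Except with probability $\zeta/3$, all these distances exceed $\sigma\zeta/(3n)$. Their reciprocals are the lengths of the rows of the pseudoinverse $A_S^\dagger$. Also $\mathbb E\|A\|_F^2\le2n^2$, so all columns have length at most $3n/\zeta$, except with probability $\zeta/3$.

Exclude these three events, and suppose that $A\in\mathcal E_0$. Take $w$ and $\gamma$ from the definition of $\mathcal E_\mu$. For $w'\in(0,1]^L$, define $f\in\R^S$ by
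$$
f_i=(w_l'-w_l)\langle a_i,\gamma\rangle/w_l\quad(i\in T_l),
$$
and $f_i=0$ for $i\in N\setminus T$. Then $\|f\|_\infty\le\|w'-w\|_\infty$. The vector $\gamma'=\gamma+(A_S^\dagger)^\top f$ meets the conditions of Lemma \ref{cert} for $w'$ at all indices in $S$. For $i\notin S$,
$$
|\langle a_i,\gamma'\rangle|<1-\mu+\frac{9n^3}{\sigma\zeta^2}\|w'-w\|_\infty .
$$
Hence $w'\in W$ whenever $\|w'-w\|_\infty\le\sigma^2\zeta^3/(54n^4)$, which gives the bound on the volume. \qed

\section{Conclusion}
The existence of a weight that recovers a signal does not make the recovery tractable. With a single weight, an almost perfect prior support and a unique sparsest solution, the problem is NP-hard under randomized reductions, and under SETH trial and error has the optimal exponent. For a fixed number of weights and a randomly perturbed matrix, trial and error needs only polynomially many linear programs with high probability, provided that some positive weights succeed.

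The lower bounds concern exact recovery in the worst case, with the matrix as part of the input. In our instances $\delta_{Ks}$ may be extremely close to 1. We have not shown that choosing the weight remains hard when $\delta_{2s}$ is bounded away from 1, and the constant $1/70$ has not been optimized.

\end{document}
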